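# Exact Rates of an Infeasible Predictor-Corrector Interior Point Algorithm on Monotone SDLCPs without a Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

An infeasible interior point algorithm can be started on a monotone semi-definite linear complementarity problem (SDLCP) without knowing whether a solution exists. We find the exact asymptotic rates of the Potra-Sheng predictor-corrector algorithm, with the (dual) HKM direction, when there is none. For a semi-definite program (SDP), the iterates are bounded if the optimality conditions have a solution. If they have none but are not strongly infeasible, the norm of the $k$th iterate is $\Theta(k^2)$. If they are strongly infeasible, it grows like a higher power of $k$, or exponentially. The exponent 2 is the same for all data and all admissible starting points and steplengths. In the middle case the algorithm finds an $\epsilon$-solution in $\Theta(\sqrt{\rho(\epsilon)})$ iterations, where $\rho(\epsilon)$ is the least norm of an $\epsilon$-solution. This order is optimal among damped Newton methods that use a common primal-dual steplength and keep the duality gap below a multiple of the residual. For weakly infeasible linear semi-definite feasibility problems of order $n$, the iteration count is $O(\epsilon^{-(2^{n-1}-1)/2})$, and this is sharp. For general monotone SDLCPs, the exponent 2 is replaced by a rational number in $[2,4]$, and every such number occurs.

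**Keywords:** Semi-definite linear complementarity problem; Linear semi-definite feasibility problem; Interior point method; Weak infeasibility; Sublinear convergence.

**AMS Subject Classification:** 90C51; 90C22; 90C33

## 1 Introduction.

An infeasible interior point method follows a path along which the duality gap and the residual of the linear equations decrease together. The shape of this path decides how fast the method converges. For the predictor-corrector algorithm of Potra and Sheng [14], convergence is at least linear when a solution exists. Much work has gone into deciding when this and related algorithms converge superlinearly [5, 9, 14, 15, 16].

In particular, Sim [15] gives a sufficient condition for superlinear convergence on strictly complementary monotone SDLCPs. He applies it, with special starting points, to linear semi-definite feasibility problems; see also [16]. For such a problem, the existence of a solution is the very thing that the algorithm is asked to find out. It is therefore natural to ask how fast the same algorithm moves when the answer is negative.

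The results we know of on this question are qualitative, or concern other algorithms. It is shown in [14] that a short step excludes solutions of a given size. Todd [20] explains how the iterates on an infeasible problem implicitly search for a certificate of infeasibility. Closest to our work, Tsuchiya, Lourenço, Muramatsu and Okuno [21] prove that, on a SDP, the Potra-Sheng algorithm drives the gap and the residual to zero exactly when neither the primal nor the dual is strongly infeasible. They also study the limit of modified objective values. Homogeneous models for problems without a solution are treated in [8, 11], and the divergence of Douglas-Rachford iterates is used to classify conic programs in [7]. The structure of weakly infeasible systems is described in [12], and an infeasible central path for singular but feasible systems is studied in [18].

In this paper we give matching upper and lower bounds on the rates of the algorithm for every monotone SDLCP without a solution. Call such a problem *weakly unsolvable* if it is not strongly infeasible. For SDPs, this is the situation created by weak infeasibility, a positive duality gap or an unattained optimal value. On a weakly unsolvable SDP, the gap can decay like any positive rational power of $1/k$, but the norm of the iterates is always $\Theta(k^2)$. Hence the growth of the iterates determines whether a SDP is solvable, weakly unsolvable or strongly infeasible. The quadratic law fails for general monotone SDLCPs: on a weakly unsolvable convex quadratic SDP of order 3, started at $(I,I)$, the growth is $\Theta(k^4)$.

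Two of our tools are borrowed. Estimating iteration counts by an integral along the central path goes back to Sonnevend, Stoer and Zhao [17]; see also [10]. The semi-algebraic nature of the central path is exploited in [1, 4, 21]. What we add is a two-sided comparison between the speed of the path and its size.

In Section 2, we classify SDLCPs and define the path. In Section 3, we compare its speed with its size. In Section 4, we deduce the rates of the algorithm (Theorem 4.1) and a lower bound for a class of related methods (Theorem 4.2). In Section 5, we find the exponents that occur for weakly infeasible linear semi-definite feasibility problems and for weakly unsolvable monotone SDLCPs.

### 1.1 Notations and Conventions.

We write $S^n$, $S^n_+$ and $S^n_{++}$ for the symmetric, positive semi-definite and positive definite matrices of order $n$, and $\tilde n=n(n+1)/2$. Also, $X\bullet Y=\mathrm{Tr}(X^TY)$ and $\mathrm{sym}(G)=(G+G^T)/2$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm.

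For pairs $Z=(X,Y)$ and $\bar Z=(\bar X,\bar Y)$ in $S^n\times S^n$, let
$$g(Z)=X\bullet Y,\qquad [Z,\bar Z]=X\bullet\bar Y+\bar X\bullet Y .$$
Thus $g(Z+\bar Z)=g(Z)+[Z,\bar Z]+g(\bar Z)$. Both forms are nonnegative on $\mathcal K=S^n_+\times S^n_+$. Pairs are ordered componentwise by $\preceq$.

For positive quantities, $a=\Omega(b)$ means $b=O(a)$, and $a=\Theta(b)$ means that both $a=O(b)$ and $b=O(a)$. These symbols refer to $t\downarrow0$, $\epsilon\downarrow0$ or $k\to\infty$. The implied constants may depend on the problem and on the run of the algorithm.

We use one fact from real algebraic geometry [3]. A semi-algebraic function on $(0,a)$ either vanishes identically near $0$, or has there a convergent Puiseux expansion $ct^r+\cdots$ with $c\ne0$ and $r$ rational. The expansion may be differentiated term by term.

## 2 Definitions of an Unsolvable SDLCP and its Central Path.

Let $\mathcal A,\mathcal B:S^n\to\Re^{\tilde n}$ be linear and let $q\in\Re^{\tilde n}$. The SDLCP asks for $Z=(X,Y)$ with
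$$XY=0,\qquad \mathcal M(Z):=\mathcal A(X)+\mathcal B(Y)=q,\qquad Z\in\mathcal K. \tag{1}$$
The following is our only standing assumption.

**Assumption 2.1** *(a) The SDLCP is monotone: $g\ge0$ on $\ker\mathcal M$. (b) $\mathcal M$ is onto.*

We call the SDLCP *skew* if $g=0$ on $\ker\mathcal M$. Consider a SDP
$$(\mathcal P)\quad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$
$$(\mathcal D)\quad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+Y=C,\ Y\succeq0\Big\},$$
where the $A_i$ form a basis of a subspace $\mathcal L$. Its optimality conditions, with $y$ eliminated, form a skew SDLCP with $\ker\mathcal M=\mathcal L^\perp\times\mathcal L$.

**Definition 2.1** *The SDLCP is **solvable** if (1) has a solution. It is **strongly infeasible** if $q$ lies outside the closure of $\mathcal M(\mathcal K)$. Otherwise it is **weakly unsolvable**.*

A SDP is solvable when $(\mathcal P)$ and $(\mathcal D)$ attain a common optimal value. It is strongly infeasible when at least one of its two affine spaces has positive distance from $S^n_+$.

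Following the stopping test in [14, 15], we call $Z\in\mathcal K$ an *$\epsilon$-solution* if $\max\{g(Z),\|\mathcal M(Z)-q\|\}\le\epsilon$. Let
$$\rho(\epsilon)=\inf\{\|Z\|:\ Z\text{ is an }\epsilon\text{-solution}\}.$$

The set $\mathcal C=\mathcal M(\mathrm{int}\,\mathcal K)$ is an open convex cone with the same closure as $\mathcal M(\mathcal K)$. We need the following known result.

**Theorem 2.1** *[[6], Theorem 3.1] For every $\bar q\in\mathcal C$ and $\mu>0$, there is a unique $Z\in\mathrm{int}\,\mathcal K$ with $\mathcal M(Z)=\bar q$ and $XY=\mu I$.*

This point is analytic in $(\bar q,\mu)$ by the implicit function theorem. Indeed, the derivative of $Z\mapsto(\mathcal M(Z),X-\mu Y^{-1})$ is injective, because $U=-\mu Y^{-1}VY^{-1}$ and $U\bullet V\ge0$ force $U=V=0$.

Fix $Z_0=(X_0,Y_0)\in\mathrm{int}\,\mathcal K$. Put $\tau_0=g(Z_0)/n$, $r_0=\mathcal M(Z_0)-q$, and
$$\psi_*=\min\{\psi\in[0,1]:\ q+\psi r_0\in\mathrm{cl}\,\mathcal C\},\qquad q_*=q+\psi_*r_0,\qquad \tau_*=\psi_*\tau_0 .$$
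Since $q+r_0\in\mathcal C$, we have $\psi_*<1$, and $q+\psi r_0\in\mathcal C$ for $\psi_*<\psi\le1$. The SDLCP is strongly infeasible exactly when $\psi_*>0$, and in that case $q_*\notin\mathcal C$.

The *infeasible central path* $Z^c(\tau)\in\mathrm{int}\,\mathcal K$, $\tau_*<\tau\le\tau_0$, is given by
$$X^cY^c=\tau I,\qquad \mathcal M(Z^c)=q+(\tau/\tau_0)r_0. \tag{2}$$
We work with a rescaled version of it.

**Definition 2.2** *For $t>0$, let $\tau(t)=\tau_0(\psi_*+t)/(1+t)$ and $Z(t)=(1+t)Z^c(\tau(t))$. Equivalently, $Z(t)\in\mathrm{int}\,\mathcal K$ is determined by*
$$\mathcal M(Z(t))=q_*+t\mathcal M(Z_0),\qquad X(t)Y(t)=\mu(t)I,\qquad \mu(t):=\tau_0(1+t)(\psi_*+t). \tag{3}$$
*The **size** and the **speed** of the path are*
$$\Phi(t)=[Z_0,Z(t)],\qquad v(t)=\|W(t)\|,\quad\text{where } W=Y^{-1/2}Y'Y^{-1/2}.$$

The functions $Z(t)$, $\Phi(t)$ and $v(t)$ are semi-algebraic and continuous on $(0,\infty)$.

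## 3 An Investigation on the Size and the Speed of the Path.

Throughout this section, the SDLCP has no solution.

**Proposition 3.1** *There are rational numbers $p>0$ and $s\ge0$ such that*
$$\|Z(t)\|=\Theta(t^{-p}),\quad \Phi(t)=\Theta(t^{-p}),\quad -\Phi'(t)=\Theta(t^{-p-1}),\quad v(t)=\Theta(t^{-1-s}).$$

*Proof:* An accumulation point $\bar Z$ of $Z(t)$ as $t\downarrow0$ would satisfy $\bar Z\in\mathcal K$, $\mathcal M(\bar Z)=q_*$ and $\bar X\bar Y=\tau_*I$. If $\psi_*=0$, it would solve (1). If $\psi_*>0$, it would lie in $\mathrm{int}\,\mathcal K$, contrary to $q_*\notin\mathcal C$. Hence $\|Z(t)\|\to\infty$.

On $\mathcal K$, the form $[Z_0,\cdot]$ lies between two positive multiples of the norm. The first three estimates now follow from the Puiseux expansion of $\Phi$.

From $-vY\preceq Y'\preceq vY$, the logarithmic derivatives of $\mathrm{Tr}\,Y$ and $\mathrm{Tr}\,Y^{-1}$ are at most $v$ in absolute value. If $v$ were integrable near $0$, then $Y$ and $X=\mu Y^{-1}$ would be bounded. So $v$ is not integrable, and its leading Puiseux exponent is at most $-1$. **QED**

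The letters $p$ and $s$ keep this meaning from now on. For a weakly unsolvable problem, $p$ can be described without reference to the path.

**Proposition 3.2** *Let the SDLCP be weakly unsolvable.*

*(a) We have $\rho(\epsilon)=\Theta(\epsilon^{-p})$. In particular, $p$ does not depend on $Z_0$.*

*(b) If $q\in\mathcal M(\mathcal K)$, then $p\le1$.*

*Proof:* Here $q_*=q$ and $\mu(t)=\Theta(t)$. Suppose that $Z,P\in\mathcal K$ and $\mathcal M(Z+P)=q+t\mathcal M(Z_0)$. Then $g(Z(t)-Z-P)\ge0$. Expanding this and using $[Z(t),Z]\ge0$, we get
$$[Z(t),P]\le n\mu(t)+g(Z)+[Z,P]+g(P). \tag{4}$$

(a) For a small constant $c>0$, the pair $Z(c\epsilon)$ is an $\epsilon$-solution. Hence $\rho(\epsilon)=O(\epsilon^{-p})$.

Conversely, let $Z$ be any $\epsilon$-solution. Using a fixed right inverse of $\mathcal M$, write $\mathcal M(Z)=q+\mathcal M(E)$ with $\|E\|=O(\epsilon)$. Take $t=c'\epsilon$, where the constant $c'$ is so large that $P=tZ_0-E$ satisfies $\frac t2Z_0\preceq P\preceq\frac{3t}2Z_0$. Dividing (4) by $t/2$ gives
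$$\Phi(c'\epsilon)\le3[Z_0,Z]+O(1),$$
uniformly in $Z$. Hence $\rho(\epsilon)=\Omega(\epsilon^{-p})$.

(b) Apply (4) with a fixed $Z\in\mathcal K$ satisfying $\mathcal M(Z)=q$, and with $P=tZ_0$. We obtain $t\Phi(t)=O(1)$. **QED**

The next proposition is the main step. Monotonicity applied to $Z'$ bounds the speed from above, and monotonicity applied to $Z''$ bounds it from below.

**Proposition 3.3** *Let $\nu=p$ if the SDLCP is weakly unsolvable, and $\nu=p-1$ if it is strongly infeasible. Then $\nu\ge0$ and*
$$\nu/4\le s\le\nu/2 .$$
*If the SDLCP is skew, then $s=\nu/2$.*

*Proof:* We have $\mu=\Theta(t)$ in the first case and $\mu=\Theta(1)$ in the second. In both cases,
$$t^{-p-1}=\Theta(\mu t^{-2-\nu}),\qquad \mu'=O(\mu/t),\qquad \mu''=O(\mu/t^2). \tag{5}$$
Put $W_2=Y^{-1/2}Y''Y^{-1/2}$. Differentiating $X=\mu Y^{-1}$ twice gives
$$Y^{1/2}X'Y^{1/2}=\mu'I-\mu W,\qquad Y^{1/2}X''Y^{1/2}=H-\mu W_2, \tag{6}$$
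where $H=\mu''I-2\mu'W+2\mu W^2$.

By (3), both $Z'-Z_0$ and $Z''$ lie in $\ker\mathcal M$. By (6),
$$g(Z'-Z_0)=\mu'\,\mathrm{Tr}\,W-\mu v^2-\Phi'+n\tau_0 .$$
Multiplying by $t^2/\mu$, and using Proposition 3.1 and (5), we obtain
$$(tv)^2-\frac{t\mu'}{\mu}\,\mathrm{Tr}(tW)+\frac{t^2}{\mu}\,g(Z'-Z_0)=\frac{t^2}{\mu}(n\tau_0-\Phi')=\Theta(t^{-\nu}). \tag{7}$$
On the left, the first term is $\Theta(t^{-2s})$, the second is $O(t^{-s})$, and the third is nonnegative.

If $s>0$, the second term is negligible compared with the first. The same is true if the problem is strongly infeasible, since then $t\mu'/\mu\to0$. In these cases (7) gives $2s\le\nu$. In the remaining case, $s=0$ and $\nu=p>0$. Therefore $0\le2s\le\nu$ always holds.

If $2s=\nu$, there is nothing more to prove. Suppose $2s<\nu$. Then the first two terms in (7) are $o(t^{-\nu})$, so
$$g(Z'-Z_0)=\Theta(t^{-p-1}). \tag{8}$$
This is impossible for a skew problem, which proves the last assertion.

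In general, $g$ is a positive semi-definite quadratic form on $\ker\mathcal M$. Hence there is a linear map $L$ with $g(\cdot)=\|L(\cdot)\|^2$ on $\ker\mathcal M$. By (8), the semi-algebraic vector function $u=L(Z'-Z_0)$ has a leading term $u_0t^{-(p+1)/2}$ with $u_0\ne0$. Since $u'=L(Z'')$, termwise differentiation gives
$$g(Z'')=\|u'\|^2=\Theta(t^{-p-3})=\Theta(\mu t^{-4-\nu}). \tag{9}$$
On the other hand, (5) and $s\ge0$ give $\|H\|=O(\mu t^{-2-2s})$. By (6),
$$g(Z'')=H\bullet W_2-\mu\|W_2\|^2\le\frac{\|H\|^2}{4\mu}=O(\mu t^{-4-4s}).$$
Comparing this with (9), we conclude that $\nu\le4s$. **QED**

## 4 Exact Rates for the Predictor-Corrector Algorithm.

We study the algorithm of [14] in the form used in [15]. Its neighborhoods are
$$\mathcal N(\beta,\tau)=\{Z\in\mathrm{int}\,\mathcal K:\ \|Y^{1/2}XY^{1/2}-\tau I\|\le\beta\tau\}.$$
The (dual) HKM direction at $Z$, with target $\lambda\ge0$ and residual $r$, is the solution $\Delta=(U,V)\in S^n\times S^n$ of
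$$\mathrm{sym}\big(Y^{1/2}(XV+UY)Y^{-1/2}\big)=\lambda I-Y^{1/2}XY^{1/2},\qquad \mathcal M(\Delta)=-r. \tag{10}$$

**Algorithm 4.1** *Fix $0<\beta_1<\beta_2<1/2$ with $\beta_2^2/(2(1-\beta_2)^2)\le\beta_1$. Take $Z_0\in\mathcal N(\beta_1,\tau_0)$, where $\tau_0=g(Z_0)/n$. For $k=0,1,\dots$, perform the following steps.*

*(a1) Solve (10) at $Z_k$, with $\lambda=0$ and $r=\mathcal M(Z_k)-q$, to get $\Delta_k=(U_k,V_k)$.*

*(a2) Choose any $\bar\alpha_k\in[\alpha_1,\alpha_2]$, where*
$$\alpha_1=\frac2{1+\sqrt{1+4\delta_k/(\beta_2-\beta_1)}},\qquad \delta_k=\frac1{\tau_k}\|Y_k^{1/2}U_kV_kY_k^{-1/2}\|,$$
$$\alpha_2=\sup\{\tilde\alpha\in[0,1):\ Z_k+\alpha\Delta_k\in\mathcal N(\beta_2,(1-\alpha)\tau_k)\text{ for all }\alpha\in[0,\tilde\alpha]\}.$$
*Put $\bar Z_k=Z_k+\bar\alpha_k\Delta_k$ and $\tau_{k+1}=(1-\bar\alpha_k)\tau_k$. If $\bar\alpha_k=1$, stop, since $\bar Z_k$ solves (1).*

*(a3) Solve (10) at $\bar Z_k$, with $\lambda=\tau_{k+1}$ and $r=0$. Add the result to $\bar Z_k$ to get $Z_{k+1}$.*

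We omit the test for an $\epsilon$-solution, and let $K_\epsilon$ be the first $k$ for which $Z_k$ passes it.

For $Z\in\mathcal N(\beta,\tau)$ with $\beta<1/2$, and for any pair $\Delta=(U,V)$, define
$$D=\tau^{-1}Y^{1/2}XY^{1/2},\qquad \tilde U=\tau^{-1}Y^{1/2}UY^{1/2},\qquad \tilde V=Y^{-1/2}VY^{-1/2},$$
$$\|\Delta\|_{Z,\tau}=(\|\tilde U\|^2+\|\tilde V\|^2)^{1/2},\qquad T(\Delta)=\tilde U+\mathrm{sym}(D\tilde V).$$
The first equation in (10) reads $T(\Delta)=(\lambda/\tau)I-D$. We have $\frac12I\preceq D\preceq\frac32I$. If $\mathcal M(\Delta)=0$, then $\tilde U\bullet\tilde V\ge0$, so that $\|\tilde U+\tilde V\|\ge\|\Delta\|_{Z,\tau}$. Hence
$$\|T(\Delta)\|\le2\|\Delta\|_{Z,\tau}\ \text{ for all }\Delta,\qquad \|T(\Delta)\|\ge(1-\beta)\|\Delta\|_{Z,\tau}\ \text{ for }\Delta\in\ker\mathcal M. \tag{11}$$
In particular, the square linear system (10) has a unique solution.

The next proposition is Theorem 2.6 of [14], as restated in [15]. We include the proof to make clear that it does not need a solution of (1).

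**Proposition 4.1** *Algorithm 4.1 is well defined, and its iterates satisfy $Z_k\in\mathcal N(\beta_1,\tau_k)$ and $\mathcal M(Z_k)=q+(\tau_k/\tau_0)r_0$. Moreover, $\|Z_{k+1}-\bar Z_k\|_{\bar Z_k,\tau_{k+1}}<1$.*

*Proof:* The linear equation follows by induction. For the rest, note that a real matrix $G$ with real eigenvalues $\lambda_i$ satisfies
$$\textstyle\sum_i\lambda_i^2=\mathrm{Tr}(G^2)\le\|\mathrm{sym}(G)\|^2. \tag{12}$$

In the predictor step, $(X+\alpha U)(Y+\alpha V)/\tau_k$ is similar to $G_\alpha=(D+\alpha\tilde U)(I+\alpha\tilde V)$. We have $\mathrm{sym}(G_\alpha)=(1-\alpha)D+\alpha^2\mathrm{sym}(\tilde U\tilde V)$ and $\delta_k=\|\tilde U\tilde V\|$. For $0\le\alpha\le\alpha_1$, this gives
$$\|\mathrm{sym}(G_\alpha)-(1-\alpha)I\|\le(1-\alpha)\beta_1+\alpha^2\delta_k\le(1-\alpha)\beta_2 .$$
If also $\alpha<1$, then $G_\alpha$ is nonsingular, so both factors remain positive definite by continuity. Applying (12) to $G_\alpha-(1-\alpha)I$ shows that $\alpha_1\le\alpha_2$. If $\bar\alpha_k<1$, then $\bar Z_k\in\mathcal N(\beta_2,\tau_{k+1})$, again by continuity.

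In the corrector step, (11) gives $\|\Delta\|_{\bar Z_k,\tau_{k+1}}\le\beta_2/(1-\beta_2)<1$. Hence $Y_{k+1}\succ0$, and
$$\|\mathrm{sym}((D+\tilde U)(I+\tilde V))-I\|\le\|\tilde U\|\,\|\tilde V\|\le\frac{\beta_2^2}{2(1-\beta_2)^2}\le\beta_1 .$$
By (12), $Z_{k+1}\in\mathcal N(\beta_1,\tau_{k+1})$. **QED**

Let $\omega_k=\|\Delta_k\|_{Z_k,\tau_k}$. This number determines the order of every admissible steplength.

**Proposition 4.2** *(a) Let $Z\in\mathcal N(\beta_1,\tau)$, and let $\Delta$ solve (10) with $\lambda=0$. For every $\Delta^\circ$ with $\mathcal M(\Delta^\circ)=\mathcal M(\Delta)$,*
$$1/4\le\|\Delta\|_{Z,\tau}\le4\sqrt n+5\|\Delta^\circ\|_{Z,\tau}.$$

*(b) We have $\bar\alpha_k=\Theta(1/\omega_k)$ and $\|Z_{k+1}\|=O(\|Z_k\|)$.*

*Proof:* (a) Here $T(\Delta)=-D$ and $1/2\le\|D\|\le2\sqrt n$. The first part of (11) gives the lower bound. Both parts together give $\|\Delta-\Delta^\circ\|_{Z,\tau}\le2(2\sqrt n+2\|\Delta^\circ\|_{Z,\tau})$, and the upper bound follows.

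(b) Since $\delta_k\le\omega_k^2/2$ and $\omega_k\ge1/4$, we have $\bar\alpha_k\ge\alpha_1=\Omega(1/\omega_k)$.

For the opposite bound, write $\alpha=\bar\alpha_k\le1$. From $\tilde U=-D-\mathrm{sym}(D\tilde V)$ and $\bar Z_k\in\mathcal K$, we get
$$0\le g(\bar Z_k)/\tau_k=(1-\alpha)\mathrm{Tr}\,D+\alpha^2\,\tilde U\bullet\tilde V\le2n+2\sqrt n\,\alpha\|\tilde V\|-\tfrac12\alpha^2\|\tilde V\|^2 .$$
Hence $\alpha\|\tilde V\|=O(1)$, and then $\alpha\|\tilde U\|=O(1)$. This proves $\bar\alpha_k\omega_k=O(1)$.

Finally, a step with $\|\Delta\|_{Z,\tau}\le c$ from $Z\in\mathcal N(\beta_2,\tau)$ satisfies $Z+\Delta\preceq(1+2c)Z$. Applying this to the predictor and corrector steps gives $\|Z_{k+1}\|=O(\|Z_k\|)$. **QED**

Suppose now that (1) has no solution, so that the algorithm never stops. Since $\tau_k>0$ and $\mathcal M(Z_k)\in\mathcal C$, we have $\tau_*<\tau_k<\tau_0$ for $k\ge1$. Define the decreasing sequence $t_k>0$ by $\tau(t_k)=\tau_k$. On $[0,t_1]$, the derivative $\tau'(t)=\tau_0(1-\psi_*)/(1+t)^2$ lies between two positive constants.

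**Proposition 4.3** *If (1) has no solution, then $\|Z_k\|=\Theta(\|Z(t_k)\|)$ and $\omega_k=\Theta(1+\tau_kv(t_k))$.*

*Proof:* Write $\tau=\tau_k$ and $Z^c=Z^c(\tau)$. Since $Z_k-Z^c\in\ker\mathcal M$,
$$X_k\bullet Y^c+X^c\bullet Y_k\le g(Z_k)+g(Z^c)\le3n\tau .$$
Now $X^c=\tau(Y^c)^{-1}$ and $\frac\tau2Y_k^{-1}\preceq X_k\preceq\frac{3\tau}2Y_k^{-1}$. Therefore $\mathrm{Tr}(Y_k^{-1}Y^c)\le6n$ and $\mathrm{Tr}((Y^c)^{-1}Y_k)\le3n$, which give
$$(6n)^{-1}Y^c\preceq Y_k\preceq6nY^c,\qquad (12n)^{-1}X^c\preceq X_k\preceq9nX^c .$$
This proves the first assertion. It also shows that the norms $\|\cdot\|_{Z_k,\tau}$ and $\|\cdot\|_{Z^c,\tau}$ differ by a factor of at most $6n$.

Differentiating (2), we see that $\Delta^c=-\tau\,dZ^c/d\tau$ solves (10) at $Z^c$ with $\lambda=0$, and that $\mathcal M(\Delta^c)=\mathcal M(\Delta_k)$. Apply Proposition 4.2(a) at $Z_k$ with $\Delta^\circ=\Delta^c$, and at $Z^c$ with $\Delta^\circ=\Delta_k$. This gives $\omega_k=\Theta(\|\Delta^c\|_{Z^c,\tau})$.

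The scaled components of $\Delta^c$ are
$$\tilde V=-\frac{\tau}{\tau'(t_k)}\Big(W(t_k)-\frac I{1+t_k}\Big),\qquad \tilde U=-I-\tilde V .$$
Hence $\|\Delta^c\|_{Z^c,\tau}=\Theta(1+\|\tilde V\|)=\Theta(1+\tau v(t_k))$. **QED**

We can now prove the main theorem. Part (i) is known [5, 14] and is included to complete the classification.

**Theorem 4.1** *Under Assumption 2.1, let Algorithm 4.1 be run with any admissible starting point and steplengths.*

*(i) If the SDLCP is solvable, the iterates are bounded. Either the algorithm stops at a solution, or $\tau_k\to0$ at least Q-linearly.*

*(ii) If the SDLCP is weakly unsolvable, there is a rational $\gamma\in[2,4]$ such that*
$$\|Z_k\|=\Theta(k^\gamma),\qquad \tau_k=\Theta(k^{-\gamma/p}),\qquad K_\epsilon=\Theta\big(\rho(\epsilon)^{1/\gamma}\big).$$
*For a skew SDLCP, and in particular for a SDP, $\gamma=2$.*

*(iii) If the SDLCP is strongly infeasible, then $\tau_k\to\tau_*>0$ and $p\ge1$. If $p=1$, then $\log\|Z_k\|=\Theta(k)$. If $p>1$, then $\|Z_k\|=\Theta(k^\gamma)$ for a rational $\gamma$ with*
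$$\frac{2p}{p-1}\le\gamma\le\frac{4p}{p-1},$$
*and $\gamma=2p/(p-1)$ for a skew SDLCP.*

*Proof:* (i) Let $Z^*$ solve (1). Put $\psi=\tau_k/\tau_0$ and $P=\psi Z_0+(1-\psi)Z^*$. Since $Z_k-P\in\ker\mathcal M$,
$$\psi[Z_0,Z_k]\le[P,Z_k]\le g(Z_k)+g(P)=O(\psi).$$
So the iterates are bounded. The pair $\Delta^\circ=\psi(Z^*-Z_0)$ satisfies $\mathcal M(\Delta^\circ)=\mathcal M(\Delta_k)$. Since $Y_k^{-1}\preceq2X_k/\tau_k$, we have $\|\Delta^\circ\|_{Z_k,\tau_k}=O(1)$. By Proposition 4.2, $\bar\alpha_k$ is bounded away from zero.

(ii) and (iii). Suppose that $t_k$ had a positive limit. Then $\tau_k$ would have a positive limit, and $\omega_k$ would be bounded by Proposition 4.3. By Proposition 4.2(b), $\bar\alpha_k$ would be bounded away from zero, which forces $\tau_k\to0$. Hence $t_k\to0$, that is, $\tau_k\to\tau_*$.

In case (ii), $\tau_kv(t_k)=\Theta(t_k^{-s})$, and $s\ge p/4>0$ by Proposition 3.3. In case (iii), $\tau_kv(t_k)=\Theta(t_k^{-1-s})$. In both cases $\tau_kv(t_k)\to\infty$. Propositions 4.2(b) and 4.3 then give $\tau_k-\tau_{k+1}=\bar\alpha_k\tau_k=\Theta(1/v(t_k))$. With Proposition 3.1, we obtain
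$$t_k-t_{k+1}=\Theta(t_k^{1+s}),\qquad \|Z_k\|=\Theta(t_k^{-p}). \tag{13}$$

Let $s>0$. Then $t_{k+1}/t_k\to1$, and the mean value theorem gives $t_{k+1}^{-s}-t_k^{-s}=\Theta(1)$. Therefore $t_k=\Theta(k^{-1/s})$ and $\|Z_k\|=\Theta(k^\gamma)$, with $\gamma=p/s$. All the claims about the value of $\gamma$ follow from Proposition 3.3.

In case (ii), both $\tau_k$ and $\max\{g(Z_k),\|\mathcal M(Z_k)-q\|\}$ are $\Theta(t_k)$. Hence $K_\epsilon=\Theta(\epsilon^{-s})$, which is $\Theta(\rho(\epsilon)^{1/\gamma})$ by Proposition 3.2(a).

By Proposition 3.3, $s=0$ occurs exactly in case (iii) with $p=1$. Then (13) shows that $t_k$ decreases at least geometrically, so $\log\|Z_k\|=\Omega(k)$. Proposition 4.2(b) gives $\log\|Z_k\|=O(k)$. **QED**

The three cases are exhaustive, and $\gamma>2$ in case (iii). This gives the following corollary.

**Corollary 4.1** *For Algorithm 4.1 applied to a SDP:*

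*(a) the SDP is solvable if and only if the iterates are bounded;*

*(b) it is weakly unsolvable if and only if $\|Z_k\|=\Theta(k^2)$;*

*(c) it is strongly infeasible if and only if $\|Z_k\|/k^2\to\infty$.*

Combining the theorem with Proposition 3.2(b), we also get a rate under feasibility alone.

**Corollary 4.2** *If $q\in\mathcal M(\mathcal K)$, then Algorithm 4.1 either stops at a solution or has $\tau_k=O(k^{-2})$. This applies to every SDP for which $(\mathcal P)$ and $(\mathcal D)$ are both feasible.*

The exponent in Corollary 4.2 cannot be improved, as a standard example with a duality gap shows.

**Example 4.1** Let $n=3$, and minimize $X_{22}$ subject to $X_{11}=0$ and $X_{22}+2X_{13}=1$. The dual equations are $Y_{12}=Y_{23}=Y_{33}=0$ and $Y_{22}-Y_{13}=1$. The pair $X=Y=\mathrm{Diag}(0,1,0)$ is feasible, and every feasible pair has $(XY)_{22}=1$. So the problem is weakly unsolvable and $p\le1$.

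For $Z_0=(I,I)$, the path (3) has $X_{11}=Y_{33}=t$ and $Y_{12}=Y_{23}=0$. If $p<1$, then $X_{13}^2\le tX_{33}\to0$ and $Y_{13}^2\le tY_{11}\to0$. This gives $\mu(t)=X_{22}Y_{22}\to1$, which is false. Hence $p=1$, and $\tau_k=\Theta(k^{-2})$ from every admissible starting point.

We next show that, for a skew problem, the rate in Theorem 4.1(ii) is not caused by the HKM direction or by the narrow neighborhood.

**Theorem 4.2** *Let the SDLCP be skew and weakly unsolvable. Let $Z_0\in\mathrm{int}\,\mathcal K$, and let $\eta\in[0,1]$ satisfy $p+\eta>1$. Suppose that $P_k\in\mathcal K$ and $1\ge\psi_0\ge\psi_1\ge\dots>0$ satisfy*
$$\mathcal M(P_k)=q+\psi_kr_0,\qquad g(P_k)=O(\psi_k^\eta),\qquad [P_k,P_{k+1}]=O(\psi_k^\eta). \tag{14}$$
*Then $\psi_k=\Omega(k^{-2/(p+\eta-1)})$.*

*Proof:* We may assume that $\psi_k\to0$. Put $\phi(\cdot)=[Z_0,\cdot]$, and say that $P\in\mathcal K$ has level $a$ if $\mathcal M(P)=q+a\mathcal M(Z_0)$. If $P$ and $\bar P$ have levels $a$ and $a-h$, then $g(P-\bar P-hZ_0)=0$. That is,
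$$h\,(\phi(\bar P)-\phi(P))=[P,\bar P]-g(P)-g(\bar P)-n\tau_0h^2. \tag{15}$$

For large $k$, the pair $\hat P_k=P_k/(1-\psi_k)$ has level $a_k=\psi_k/(1-\psi_k)$. Suppose $h=a_k-a_{k+1}>0$, and put $t'=a_k-h/3$ and $t''=a_k-2h/3$. Apply (15) to the pairs $(\hat P_k,\hat P_{k+1})$, $(\hat P_k,Z(t'))$ and $(Z(t''),\hat P_{k+1})$. Using (14), and the nonnegativity of $g$ and $[\cdot,\cdot]$ on $\mathcal K$, we find a constant $c$ with
$$h(\phi(\hat P_{k+1})-\phi(\hat P_k))\le ca_k^\eta,\qquad h(\phi(\hat P_k)-\Phi(t'))\le ca_k^\eta,\qquad h(\Phi(t'')-\phi(\hat P_{k+1}))\le ca_k^\eta .$$
Adding these gives $h(\Phi(t'')-\Phi(t'))\le3ca_k^\eta$. By Proposition 3.1, $\Phi(t'')-\Phi(t')=\Omega(ha_k^{-p-1})$.

Hence $a_k-a_{k+1}=O(a_k^{1+\kappa})$, where $\kappa=(p+\eta-1)/2>0$. This also holds when $h=0$. It follows that $a_{k+1}^{-\kappa}-a_k^{-\kappa}=O(1)$, and so $a_k=\Omega(k^{-1/\kappa})$. **QED**

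**Remark 4.1** Let $P_{k+1}=P_k+\alpha\Delta$ with $0\le\alpha\le1$, where $\Delta$ is a Newton direction with target $\lambda=O(g(P_k))$ for any of the symmetrizations in [22]. These include the HKM, NT and AHO directions. Taking the trace of the Newton equation gives $[P_k,\Delta]=n\lambda-g(P_k)$. So the last condition in (14) follows from the second, and no centrality is needed.

With $\eta=1$, Theorem 4.2 shows that no such method satisfying the first two conditions in (14) reduces the residual at a better order than Algorithm 4.1. With $\eta=0$ and $p>1$, it shows that a merely bounded gap already forces sublinear convergence.

## 5 Exponents for Two Classes of Problems.

We first consider the linear semi-definite feasibility problem, which is $(\mathcal P)$ with $C=0$. Since $Y=0$ is dual feasible, the three cases of Definition 2.1 mean that the system
$$A_i\bullet X=b_i,\quad i=1,\dots,m,\qquad X\succeq0 \tag{16}$$
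is feasible, strongly infeasible or weakly infeasible. Also, $\rho(\epsilon)$ is the least norm of an $X\succeq0$ whose residual in (16) has norm at most $\epsilon$.

**Theorem 5.1** *On a weakly infeasible system (16), Algorithm 4.1 has $\|Z_k\|=\Theta(k^2)$ and $K_\epsilon=\Theta(\epsilon^{-p/2})$, where $p$ depends only on the system. Moreover:*

*(a) $p\le2^{n-1}-1$, and for every $n\ge2$ some system attains this bound;*

*(b) every positive rational number is the exponent $p$ of some weakly infeasible system.*

*Proof:* The first statement follows from Theorem 4.1(ii) and Proposition 3.2(a).

(a) We use Sturm's error bound [19, Section 3]. For a subspace $\mathcal L\subseteq S^n$, there are $c>0$ and an integer $0\le d\le n-1$, the singularity degree, such that
$$\mathrm{dist}(S,\mathcal L\cap S^n_+)\le c\,\delta^{1/2^d}\quad\text{whenever } S\in\mathcal L,\ \|S\|\le1,\ S\succeq-\delta I,\ 0<\delta\le1. \tag{17}$$

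Let $\mathcal L$ be the span of the $A_i$, and let $X^\circ\in S^n$ satisfy the equations in (16). By (3), $S(t):=Y(t)-tY_0\in\mathcal L$ and $X(t)-X^\circ-tX_0\in\mathcal L^\perp$. The inner product of these two matrices vanishes, which gives
$$-X^\circ\bullet S(t)=t\Phi(t)-n\mu(t)-n\tau_0t^2=\Theta(t^{1-p}).$$
Every $\bar S\in\mathcal L\cap S^n_+$ satisfies $X^\circ\bullet\bar S=\lim_{t\downarrow0}X(t)\bullet\bar S\ge0$. Hence $\mathrm{dist}(t^pS(t),\mathcal L\cap S^n_+)=\Omega(t)$.

On the other hand, $t^pS(t)$ is bounded and $t^pS(t)\succeq-t^{p+1}Y_0$. By (17), the same distance is $O(t^{(p+1)/2^d})$. Therefore $p\le2^d-1\le2^{n-1}-1$.

For sharpness we use repeated squaring, as in the examples of Khachiyan and Sturm (see [13, 19]):
$$X_{11}=0,\qquad X_{12}=1,\qquad X_{1,j+1}=X_{jj},\quad j=2,\dots,n-1 .$$
This system is infeasible. If $X\succeq0$ has residual at most $\epsilon$, then $X_{11}\le\epsilon$, so $X_{jj}\ge X_{1j}^2/\epsilon$. By induction, $X_{jj}=\Omega(\epsilon^{-(2^{j-1}-1)})$ for $j\ge2$. These orders are attained by $X=xx^T$, where $x_1=\epsilon^{1/2}$, $x_2=\epsilon^{-1/2}$ and $x_{j+1}=x_j^2/x_1$ for $j\ge2$. By Proposition 3.2(a), $p=2^{n-1}-1$.

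(b) Let $a,b$ be positive integers, and choose $\ell$ with $2^\ell\ge a+b$. We use the usual semi-definite representation of a geometric mean [2]. Attach a number $w_i$ to each node $i$ of a complete binary tree with $2^\ell$ leaves. The root carries $1$. Of the leaves, $a$ carry $0$, $b$ carry a common variable $z$, and the rest carry $1$. The remaining $w_i$ are free variables.

Let $F$ be block diagonal, with one block $\begin{pmatrix}w_{i'}&w_i\\ w_i&w_{i''}\end{pmatrix}$ for each node $i$ that has children $i',i''$. These matrices form an affine space, which we take as the solution set of the equations in (16). Up to constant factors in $\epsilon$, and changes of norm $O(\epsilon)$, the $\epsilon$-solutions correspond to the matrices $F\succeq-\epsilon I$.

If $F\succeq-\epsilon I$, then the numbers $\hat w_i=|w_i|+\epsilon$ satisfy $\hat w_i\le2(\hat w_{i'}\hat w_{i''})^{1/2}$. Iterating from the root gives
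$$1\le2^\ell\Big(\epsilon^a(|z|+\epsilon)^b(1+\epsilon)^{2^\ell-a-b}\Big)^{1/2^\ell}.$$
So $\epsilon=0$ is impossible, and $|z|=\Omega(\epsilon^{-a/b})$.

Conversely, take $z=\epsilon^{-a/b}$. At each node that is not a leaf, let $w_i$ be the geometric mean of the leaves below it, with each $0$ counted as $\epsilon$. The root then carries $1$, and we have $F\succeq-\epsilon I$ and $\|F\|=O(z)$. Hence the system is weakly infeasible with $p=a/b$. **QED**

Both alternatives in Theorem 4.1(iii) also occur for feasibility problems.

**Example 5.1** Let $Z_0=(I,I)$. For $n=1$ and the equation $X=-1$, we have $X^c=2\tau-1$ and $Y^c=\tau/(2\tau-1)$. Thus $p=1$, and the iterates grow exponentially.

For $n=2$ and the equations $X_{11}=-1$, $X_{12}=1$, we have
$$X^c(\tau)=\begin{pmatrix}2\tau-1&1-\tau\\ 1-\tau&1+\frac{(1-\tau)^2}{2\tau-1}\end{pmatrix},\qquad Y^c(\tau)=\tau X^c(\tau)^{-1}.$$
Here $\tau_*=1/2$, and the largest entry is $Y^c_{11}=\Theta((2\tau-1)^{-2})$. Thus $p=2$ and $\|Z_k\|=\Theta(k^4)$.

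We now turn to problems that are not skew, and show that the interval in Theorem 4.1(ii) cannot be reduced.

**Theorem 5.2** *For every rational $\gamma\in[2,4]$, there is a weakly unsolvable SDLCP satisfying Assumption 2.1 on which Algorithm 4.1, started at $(I,I)$, has $\|Z_k\|=\Theta(k^\gamma)$. For $\gamma=4$, one can take the optimality conditions of*
$$\min\{3X_{22}^2-4X_{23}:\ X_{11}=0,\ X_{12}=1,\ X_{13}=X_{22},\ X\in S^3_+\}.$$

*Proof:* The linear equations in these optimality conditions are
$$X_{11}=0,\quad X_{12}=1,\quad X_{13}-X_{22}=0,\quad Y_{33}=0,\quad Y_{23}=-2,\quad Y_{22}+2Y_{13}-6X_{22}=0. \tag{18}$$
They are linearly independent. On $\ker\mathcal M$ we have $g(Z)=X_{22}(Y_{22}+2Y_{13})=6X_{22}^2$, so Assumption 2.1 holds. The first two equations exclude a solution. For $Z_0=(I,I)$, we have $\tau_0=1$ and $\mathcal M(Z_0)=(1,0,-1,1,0,-5)^T$.

We write down the path. Let $h=1/t$, let $x>1$ solve $8x^2-7x=1+h$, and put $e=9x^2-9x+1$. Define
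$$P=\begin{pmatrix}1&0&x-1\\0&x&0\\x-1&0&e\end{pmatrix},\qquad Q=\begin{pmatrix}e&0&1-x\\0&8x-7&0\\1-x&0&1\end{pmatrix},$$
$$N=\begin{pmatrix}0&0&0\\1&0&0\\0&2&0\end{pmatrix},\qquad G=\exp(hN)=\begin{pmatrix}1&0&0\\h&1&0\\h^2&2h&1\end{pmatrix}.$$
Since $e-(x-1)^2=1+h$, we have $P,Q\succ0$ and $PQ=(1+h)I$. Let
$$X=t\,GPG^T,\qquad Y=t\,G^{-T}QG^{-1}.$$
Then $XY=t(1+t)I$, and
$$X_{11}=t,\quad X_{12}=1,\quad X_{13}=t(h^2+x-1),\quad X_{22}=t(h^2+x),$$
$$Y_{33}=t,\quad Y_{23}=-2,\quad Y_{13}=t(h^2+1-x),\quad Y_{22}=t(4h^2+8x-7).$$
These formulas give $\mathcal M(X,Y)=q+t\mathcal M(Z_0)$ for all $t>0$. Hence the problem is weakly unsolvable, and $(X,Y)$ is the path (3). Since $x=\Theta(h^{1/2})$, both $\mathrm{Tr}\,X$ and $\mathrm{Tr}\,Y$ are asymptotic to $th^4$. Therefore $p=3$.

To find $s$, we use $v^2=\mathrm{Tr}((Y^{-1}Y')^2)$ and $dh/dt=-h^2$. They give
$$v=\big\|hI-h^2Q^{-1/2}(dQ/dh-R)Q^{-1/2}\big\|,\qquad R=N^TQ+QN=\begin{pmatrix}0&6x-5&0\\6x-5&0&2\\0&2&0\end{pmatrix}.$$
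Let $\Lambda=\mathrm{Diag}(x^2,x,1)$. As $x\to\infty$,
$$\Lambda^{-1/2}Q\Lambda^{-1/2}\to\begin{pmatrix}9&0&-1\\0&8&0\\-1&0&1\end{pmatrix}\succ0 .$$
So scaling a matrix on both sides by $Q^{-1/2}$ or by $\Lambda^{-1/2}$ gives norms of the same order. Using $dx/dh=1/(16x-7)$, we find
$$\|\Lambda^{-1/2}(dQ/dh)\Lambda^{-1/2}\|=O(x^{-2}),\qquad \|\Lambda^{-1/2}R\Lambda^{-1/2}\|=\Theta(x^{-1/2}).$$
Hence $v=\Theta(h^2x^{-1/2})=\Theta(t^{-7/4})$, that is, $s=3/4$. By the proof of Theorem 4.1, the growth exponent is $p/s=4$.

Now let $\gamma\in[2,4]$ be rational. By Theorem 5.1(b), there is a weakly infeasible system (16) with exponent $6/\gamma\in[3/2,3]$. By Proposition 3.3, its speed exponent is $3/\gamma$. Form a larger SDLCP by imposing (18) on the first diagonal blocks of $X$ and $Y$, imposing the primal and dual equations of this system on the second diagonal blocks, and requiring the off-diagonal block of $X$ to vanish.

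This SDLCP satisfies Assumption 2.1 and is weakly unsolvable. Its path from $(I,I)$ is the direct sum of the two paths. Therefore
$$p=\max\{3,6/\gamma\}=3,\qquad s=\max\{3/4,3/\gamma\}=3/\gamma,$$
and the growth exponent is $p/s=\gamma$. **QED**

We close with a remark on the scope of these results.

**Remark 5.1** Exchanging $X$ and $Y$ gives the same theorems for the other HKM direction. Corollary 4.1 does not extend to all monotone SDLCPs, since growth $\Theta(k^4)$ occurs both in Example 5.1 and in Theorem 5.2. All our estimates are asymptotic, assume exact arithmetic, and have constants that depend on the data, so they do not give a finite test for weak infeasibility. Finally, Theorem 4.2 does not cover methods with separate primal and dual steplengths, or methods applied to a homogeneous model.
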